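# A Quasi-Polynomial Approximation Scheme for the MMOSPA Estimate of Planar Targets with Arbitrarily Many Particles under a Moment Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum mean optimal sub-pattern assignment (MMOSPA) estimate summarizes a multi-object density without reference to target labels. For densities represented by particles, the known exact algorithms and approximation schemes take exponential time in the number of targets. We show that this can be avoided for two-dimensional targets. For every fixed $\varepsilon>0$, we compute an estimate whose root mean OSPA is at most $M_2+\varepsilon M_6$, where $M_q$ is the $q$-th power mean of the per-target errors of any competing estimate. This is an approximation scheme whenever an MMOSPA estimate has a bounded ratio $M_6/M_2$. The runtime is quasi-polynomial in the number of targets. It is linear in the number of particles for a randomized version and quadratic for a deterministic one. The key step is to show that, up to a small error, the joint behavior of all particles at a spatial boundary can be chosen from a short list. For three-dimensional targets and a sufficiently small fixed $\varepsilon$, the same guarantee is NP-hard, even with three particles.**

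***Index Terms*—Target tracking, OSPA distance, MMOSPA estimation, Wasserstein barycenter, approximation scheme, planar separators.**

## I. Introduction

A multi-target tracker has to reduce its posterior density to one location per target. When the labels are uncertain, the posterior mean mixes the locations of different targets. The MMOSPA estimate [1] avoids this by minimizing the expected squared OSPA distance [2], which matches estimated and true locations in the best possible way. For a particle filter, this requires one permutation per particle, and all permutations have to be chosen together.

The difficulty remains even if every target is known quite accurately. Consider a long convoy. Shifting the assignment by one position costs little at each vehicle, but the shift cannot simply stop in the middle of the convoy. Hence, assignments in distant parts of the scene are coupled, and the coupling is different for each particle.

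Baum, Willett, and Hanebeck [3] computed the exact estimate from a hyperplane arrangement. For $n$ targets of dimension $d$ and $N_p$ particles, their runtime is $\mathcal O((N_p(n!)^2)^{nd-1})$. They obtained efficient algorithms for two targets and for scalar states, but not for many targets in the plane. There, exact computation is NP-hard already for three particles [4].

For equal weights, the problem is a multi-dimensional assignment problem with squared Euclidean costs [5], [6]. The best single particle is within a factor $2$ of the optimum, and the algorithm in [7] achieves $5/2-3/N_p$. Approximation schemes for constrained $k$-means [8] apply with $k=n$ and are exponential in $n$. The iterative methods in [1], [6] may stop at local minima.

The Wasserstein barycenter, which may split a target into fractions, can be computed in polynomial time in fixed dimension [9]. For barycenters with a bounded number of freely weighted points, a factor $3+\varepsilon$ is known in fixed dimension [10]. Neither result provides $n$ whole targets.

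### A. Contribution

We present an algorithm for $d=2$ whose runtime is quasi-polynomial in $n$, for any number of particles with any weights. Its root mean OSPA is at most $M_2+\varepsilon M_6$, where $M_2$ and $M_6$ measure the errors of an arbitrary competitor (Theorem 2). No assumption is made on the spacing of the targets. The guarantee is multiplicative if the errors of an MMOSPA estimate have a bounded normalized sixth moment. Without this condition, only the additive guarantee is proved. We also show that the additive guarantee is NP-hard for $d=3$ and a small fixed $\varepsilon$ (Theorem 3).

The main obstacle is the number of particles. A dynamic program that records how each particle crosses a boundary has a state space that is exponential in $N_p$. We reduce this state space to a list whose length does not depend on $N_p$.

Several known ideas are used: shifted grids [11], the comparison of Wasserstein and negative Sobolev distances [12], planar separators [13], matrix multiplicative weights [14], and Maurey's sampling argument [15]. Theorem 1 is related to hierarchical matrices for elliptic operators [16] and to low-treewidth embeddings of planar metrics [17]. The chains in Section VII follow the construction of Andoni, Naor, and Neiman [18].

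### B. Overview

Section II defines the guarantee, and Section III collects the results that we cite. Section IV replaces the assignments by flows on a grid. Section V gives these flows a hierarchical description, which is where planarity is used. Section VI constructs the lists and completes the algorithm. Section VII treats three-dimensional states, and Section VIII concludes.

## II. Problem Description

We are given particles $x^{(j)}=(x^{(j)}_1,\dots,x^{(j)}_n)$ with $x^{(j)}_c\in\mathbb R^d$ and positive weights $w_j$ that sum to one, where $1\le j\le N_p$ and $n\ge2$. As in [3], the number of targets is known and there is no cut-off.

**Definition 1 (MMOSPA):** For configurations $x,y$ of $n$ points, let

$$\mathrm{OSPA}(y,x)^2=\frac1n\min_{\pi}\sum_{c=1}^n|y_c-x_{\pi(c)}|^2,\qquad R(y)^2=\sum_j w_j\,\mathrm{OSPA}(y,x^{(j)})^2,$$

where $\pi$ ranges over all permutations. An *MMOSPA estimate* is a minimizer of the root mean OSPA $R$.

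**Definition 2 (Labeled estimate):** A *labeled estimate* consists of a configuration $y$ and a permutation $\pi_j$ for each particle. We write $x_{j,c}=x^{(j)}_{\pi_j(c)}$ and define the errors and their power means by

$$e_{j,c}=|y_c-x_{j,c}|,\qquad M_q=\Big(\frac1n\sum_j\sum_c w_j\,e_{j,c}^q\Big)^{1/q}.$$

The minimum of $M_2$ over all labeled estimates is $R^*:=\min_y R(y)$. Our objective is an estimate $\hat y$ with

$$\boxed{R(\hat y)\le M_2+\varepsilon M_6\quad\text{for every labeled estimate.}}\tag{1}$$

*Remark 1:* If some labeled estimate has $M_2=R^*$ and $M_6\le\kappa M_2$, then (1) gives $R(\hat y)\le(1+\varepsilon\kappa)R^*$. For orientation, identically distributed isotropic Gaussian errors in the plane have $M_6/M_2=6^{1/6}\approx1.35$. Also, (1) is within $\varepsilon\Gamma$ of the best labeled estimate whose errors all lie in a gate of radius $\Gamma$.

*Remark 2:* The runtimes of our algorithm count real arithmetic operations, comparisons, and square roots, as well as the rounding of the rescaled input coordinates.

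## III. Brief Introduction to the Required Tools

*Transport.* For nonnegative measures of equal mass, $W(\mu,\mu')^2$ is the least total squared distance needed to transport $\mu$ to $\mu'$. The function $W$ is a metric, and $W^2$ is jointly subadditive and positively homogeneous. We identify a configuration with its counting measure, so that $W^2=n\,\mathrm{OSPA}^2$.

*Separators.* Let a connected planar graph have nonnegative vertex weights and a rooted spanning tree. Then one can find, in polynomial time, two tree paths from the root whose removal leaves only components with at most $2/3$ of the total weight [13].

*Gradient descent.* Let $\Phi$ be convex on a Euclidean affine space, with a $\beta$-Lipschitz gradient. The map $g\mapsto g-\nabla\Phi(g)/\beta$ is nonexpansive and does not increase $\Phi$. For every point $\bar g$, its iterates satisfy

$$\Phi(g^T)\le\Phi(\bar g)+\frac{\beta\|\bar g-g^0\|^2}{2T}.\tag{2}$$

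If $\varphi$ is proper, closed, and convex, then $g\mapsto\min_f\{\varphi(f)+\lambda\|g-f\|^2\}$ is convex. Its gradient is $2\lambda(g-f)$ at the minimizing $f$, and this gradient is $2\lambda$-Lipschitz. See [19] for these facts.

*Traces.* Symmetric matrices satisfy the Golden–Thompson inequality $\operatorname{tr}e^{M+Q}\le\operatorname{tr}(e^Me^Q)$, see [20].

## IV. Reduction to Flows on a Grid

In Sections IV–VI, we have $d=2$ and $0<\varepsilon<1$. Fix a labeled estimate that minimizes $M_2+\varepsilon M_6$, and call it the *competitor*. Let $s=\lceil C_0/\varepsilon\rceil$ for a sufficiently large absolute constant $C_0$. Constants in $\mathcal O(\cdot)$ are absolute, whereas those in $\mathcal O_s(\cdot)$ may depend on $s$. We set

$$\lambda=s^4,\qquad b=s^{20},\qquad r=s^3n,\qquad T=s^{10},\qquad \delta=s^{-10}.$$

### A. Normalization

The competitor satisfies $e_{j,c}\le W(y,x^{(j)})$. Otherwise, replacing $\pi_j$ by an OSPA-optimal permutation would decrease both $\sum_c e_{j,c}^2$ and $\sum_c e_{j,c}^6$. We simplify the instance in four steps.

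1. *Reference.* Call particle $j$ *typical* if $\frac1n\sum_c e_{j,c}^6\le2M_6^6$. The typical particles have total weight at least $1/2$. Let $z$ be one of them. For the analysis, index it so that $z_c$ is assigned to $y_c$.

2. *Scale.* We have $R(z)\le3M_6$. If $R(z)\le\varepsilon M_6$, then $z$ satisfies (1). Otherwise, $R(z)/3\le M_6\le R(z)/\varepsilon$. Hence, one of $\mathcal O(\log(2/\varepsilon))$ known rescalings gives $s\le M_6\le2s$.

3. *Outliers.* Replace every particle with $\mathrm{OSPA}(z,x^{(j)})>s^2$ by $z$. The numbers $d_j=(\frac1n\sum_c|x_{j,c}-z_c|^6)^{1/6}$ satisfy $\sum_jw_jd_j^6=\mathcal O(s^6)$. The replaced particles have $d_j>s^2$, so their sum of $w_jd_j^2$ is $\mathcal O(1)$.

4. *Rounding.* Round all particles, and in the analysis also $y$, to $\mathbb Z^2$.

By Minkowski's inequality, the last two steps change $M_2$ and every value of $R$ by $\mathcal O(1)$. From now on, all symbols refer to the modified instance. As the original $M_6$ is at least $s$, it suffices to find $\hat y$ with

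$$R(\hat y)\le M_2+\mathcal O(1).\tag{3}$$

Let $\ell_{j,c}=\|y_c-z_c\|_1+\|x_{j,c}-z_c\|_1$. Then

$$\sum_j\sum_c w_j\,\ell_{j,c}^6=\mathcal O(s^6n),\qquad \ell_{j,c}\le r.\tag{4}$$

The second bound holds because, before rounding, $W(y,z)=\mathcal O(s\sqrt n)$ and each retained particle has $e_{j,c}\le W(y,z)+W(z,x^{(j)})=\mathcal O(s^2\sqrt n)$. We write $Z$ and $X_j$ for the counting measures of $z$ and $x^{(j)}$.

### B. A Smooth Surrogate

Partition $\mathbb Z^2$ into $b\times b$ squares, called *blocks*, using one of the $b^2$ possible shifts. Keep the columns of blocks that come within distance $r$ of a point of $z$, and likewise the rows. Let $V$ be the set of lattice points that lie in both a kept column and a kept row. It is a union of disjoint, non-adjacent rectangles of blocks, and $|V|=\mathcal O_s(n^4)$. Neighboring points of $V$ are joined by edges directed to the right or upward. An edge belongs to the block of its tail.

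Let $k_c$ be the probability measure on $V$ proportional to $(1+\|v-z_c\|_1)^{-9/2}$. Its normalizing constant lies between $1$ and an absolute constant, and its second moment about $z_c$ is $\mathcal O(1)$. Hence, $A=\sum_ck_c$ has mass $n$ and satisfies

$$W(A,Z)^2=\mathcal O(n),\qquad A(v)\le(1+\|v-v'\|_1)^{9/2}A(v').\tag{5}$$

A *flow* $g$ is a real function on the edges, and $\partial g(v)$ is its outflow minus its inflow at $v$. All inner products, gradients, and projections refer to the norm

$$\|g\|^2=\sum_e\frac{g(e)^2}{A(\operatorname{tail}e)}.$$

A family $\mathbf g=(g_j)$ is *admissible* if $\partial g_j=Z-X_j$ for every $j$. We write $\|\mathbf g\|_w^2=\frac1n\sum_jw_j\|g_j\|^2$.

Let $Z_B$ be the restriction of $Z$ to block $B$. A *state* $Y_B$ is a multiset of lattice points of $B$ with the same cardinality as $Z_B$. A block has at most $(n+1)^{b^2}$ states. A choice $Y=(Y_B)$ of states for all blocks is an estimate with $n$ targets. Define

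$$\phi_B(Y_B,g)=\min_f\Big\{W(Y_B,Z_B-\partial f)^2+\lambda\big\|g|_B-f\big\|^2\Big\}.$$

Here, $f$ ranges over the flows on edges with both ends in $B$ such that $Z_B-\partial f\ge0$. This is a convex quadratic program whose size depends only on $s$. The surrogate for $R$ is

$$\Phi(Y,g)=\sum_B\phi_B(Y_B,g),\qquad \tilde R(Y,\mathbf g)^2=\frac1n\sum_jw_j\Phi(Y,g_j).\tag{6}$$

By Section III, $\Phi(Y,\cdot)$ is convex with a $2\lambda$-Lipschitz gradient. Its square root is $\sqrt\lambda$-Lipschitz, being a minimum of such functions. Consequently, $\tilde R(Y,\cdot)$ is $\sqrt\lambda$-Lipschitz for $\|\cdot\|_w$, and $\|\nabla\Phi\|^2\le4\lambda\Phi$.

The next two lemmas show that minimizing the surrogate is enough.

**Lemma 1:** For every $Y$ and every admissible $\mathbf g$,

$$R(Y)\le(1+\mathcal O(1/s))\,\tilde R(Y,\mathbf g)+\mathcal O(1).$$

*Proof:* Fix $j$, and let $f$ be the sum of the minimizers in all blocks. Put $\mu=Z-\partial f\ge0$ and $g'=g_j-f$. Then

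$$\partial g'=\mu-X_j,\qquad W(Y,\mu)^2+\lambda\|g'\|^2\le\Phi(Y,g_j).$$

*Step 1: Transport with additional mass.* For $0\le t\le1$, let $\mu_t=(1-t)\mu+tX_j+s^{-2}A$. Start a Markov chain with the measure $\mu_0$. Let it jump from $v$ to a neighbor at a rate equal to the positive part of the flow $g'$ in that direction, divided by $\mu_t(v)$. Since $\mu_t$ solves the forward equation, it is the marginal at time $t$.

Let $K$ be the number of jumps, and let $I$ be the time integral of the jump rate along the trajectory. Let $\mathrm E$ denote integration over the unnormalized path measure. Then

$$\mathrm E(K-I)^2=\mathrm EI=\sum_e|g'(e)|\le\sqrt{2n}\,\|g'\|.$$

Jensen's inequality, $\mu_t\ge s^{-2}A$, and (5) give

$$\mathrm EI^2\le\int_0^1\sum_v\frac{\big(\sum_{e\ni v}|g'(e)|\big)^2}{\mu_t(v)}\,dt=\mathcal O(s^2\|g'\|^2).$$

Jumps have length one, so $W(\mu_0,\mu_1)^2\le\mathrm EK^2=\mathcal O(n+s^2\|g'\|^2)$.

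*Step 2: Removing the additional mass.* Pass from $(1+s^{-2})\mu$ through $\mu_0$ and $\mu_1$ to $(1+s^{-2})X_j$. This gives

$$W(\mu,X_j)\le s^{-1}W(\mu,A)+W(\mu_0,\mu_1)+s^{-1}W(A,X_j).$$

With $W(\mu,A)\le W(\mu,X_j)+W(X_j,A)$, we obtain

$$W(\mu,X_j)=\mathcal O\big(s^{-1}W(X_j,A)+\sqrt n+s\|g'\|\big).$$

As $\lambda=s^4$, it follows that

$$W(Y,X_j)\le(1+\mathcal O(1/s))\sqrt{\Phi(Y,g_j)}+\mathcal O\big(s^{-1}W(X_j,A)+\sqrt n\big).$$

By (4) and (5), $\sum_jw_jW(X_j,A)^2=\mathcal O(s^2n)$. Minkowski's inequality completes the proof. □

**Lemma 2:** For some shift, there are states $Y^*$ and an admissible family $\mathbf g^*$ with

$$\tilde R(Y^*,\mathbf g^*)\le M_2+\mathcal O(1),\qquad\|\mathbf g^*\|_w=\mathcal O(s^3).$$

*Proof:* Let $p_{j,c}$ be the unit flow along a shortest lattice path from $z_c$ to $x_{j,c}$. By (4), the path lies in $V$. The flows $g_j^*=\sum_cp_{j,c}$ are admissible. For any set $I$ of targets, the Cauchy–Schwarz inequality on each edge yields

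$$\Big\|\sum_{c\in I}p_{j,c}\Big\|^2\le\sum_{c\in I}\sum_e\frac{p_{j,c}(e)^2}{k_c(\operatorname{tail}e)}=\mathcal O\Big(\sum_{c\in I}\ell_{j,c}^{11/2}\Big).\tag{7}$$

Together with (4), this bounds $\|\mathbf g^*\|_w$.

Let $Y^*$ place target $c$ at $y_c$ if $y_c$ and $z_c$ lie in the same block, and at $z_c$ otherwise. Call $(j,c)$ *cut* if $z_c$, $y_c$, and $x_{j,c}$ do not all lie in one block. For particle $j$, take $f$ to be the sum of the uncut flows $p_{j,c}$. An uncut target then has transport cost $e_{j,c}^2$, and a cut target has transport cost at most $\ell_{j,c}^2$. By (7),

$$\Phi(Y^*,g_j^*)\le\sum_ce_{j,c}^2+\mathcal O\Big(\lambda\sum_{c:\,(j,c)\text{ cut}}\ell_{j,c}^{11/2}\Big).$$

Under a uniformly random shift, $(j,c)$ is cut with probability at most $\min\{1,\ell_{j,c}/b\}\le(\ell_{j,c}/b)^{1/2}$. Therefore, the expected value of $\tilde R(Y^*,\mathbf g^*)^2$ is at most $M_2^2+\mathcal O(\lambda s^6/\sqrt b)=M_2^2+\mathcal O(1)$. □

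## V. Hierarchical Subspaces of Circulations

Two admissible flows for the same particle differ by a *circulation*, i.e., a flow with $\partial g=0$. In this section, we approximate circulations by subspaces that are suitable for dynamic programming.

**Definition 3 (Hierarchical subspace):** A subspace $S$ of circulations is *$D$-hierarchical* if it has an orthonormal basis $(\psi_\alpha)$ and sets of blocks $\Omega_\alpha$ such that

1. $\psi_\alpha$ is supported on the edges of the blocks in $\Omega_\alpha$,
2. any two sets $\Omega_\alpha$ are nested or disjoint, and
3. each block belongs to $\Omega_\alpha$ for at most $D$ indices $\alpha$.

Consider one rectangle of $V$. Name each unit square, or *face*, by its lower left corner, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. Every circulation in the rectangle has a unique *stream function* $h$ that vanishes on all faces not enclosed by the rectangle and satisfies

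$$g(v,v+\mathbf e_1)=h(v)-h(v-\mathbf e_2),\qquad g(v,v+\mathbf e_2)=h(v-\mathbf e_1)-h(v).$$

Conversely, every function that vanishes on those faces defines a circulation. The flow on block $B$ depends only on the faces in

$$F_B=B\cup(B-\mathbf e_1)\cup(B-\mathbf e_2).$$

Call two blocks *adjacent* if their sets $F_B$ intersect. The resulting *block graph* is a square grid with one family of diagonals. It is connected and planar, and its degrees are at most six.

For a vector-valued function $H$ on the faces, define its *energy* on $B$ by

$$E_H(B)=\sum_{v\in B}\frac{|H(v)-H(v-\mathbf e_1)|^2+|H(v)-H(v-\mathbf e_2)|^2}{A(v)}.$$

By (5), up to factors depending only on $s$,

$$E_H(B)\asymp\frac{(\operatorname{diam}H(F_B))^2}{A(v)}\tag{8}$$

for any point $v$ in $B$ or in an adjacent block.

For a set $\Omega$ of blocks in the rectangle, let $\mathcal C(\Omega)$ consist of the circulations whose stream functions vanish on $F_B$ for all blocks $B\notin\Omega$. Disjoint sets give orthogonal spaces.

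**Lemma 3:** Given $g^1,\dots,g^p\in\mathcal C(\Omega)$ and $0<\eta<1$, one can find in polynomial time disjoint sets $\Omega_1,\Omega_2,\ldots\subset\Omega$, each of size at most $2|\Omega|/3$, and a subspace $S_0\subset\mathcal C(\Omega)$ of dimension $\mathcal O_s(\eta^{-2}\log n)$ such that

$$\sum_{i=1}^p\operatorname{dist}\Big(g^i,\,S_0+\sum_k\mathcal C(\Omega_k)\Big)^2\le\eta\sum_{i=1}^p\|g^i\|^2.$$

*Proof:* Collect the stream functions into one $\mathbb R^p$-valued function $H$. Its total energy is $E=\sum_i\|g^i\|^2$, and we may assume $E>0$. Let $\tau\in(0,1)$ be chosen below.

*Step 1: Pivots.* A *range* is either a single block or a set

$$\{B:\ |H(u')-H(u)|<t\text{ for some }u'\in F_B\}$$

given by a face $u$ of the block graph's sets $F_B$ and a number $t$. There are polynomially many ranges. Call a range *heavy* if its blocks have total energy greater than $\tau E$.

By averaging with the weights $E_H(B)$, some block lies in at least a fraction $\tau$ of any collection of heavy ranges. A greedy choice therefore gives $\mathcal O_s(\tau^{-1}\log n)$ *pivot* blocks that meet every heavy range.

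Let $P$ be the orthogonal projection of $\mathbb R^p$ onto the span of all values $H(u)$ with $u\in F_B$ and $B$ a pivot. Put $H'=(I-P)H$. The coordinates of $PH$ span a subspace $S_0\subset\mathcal C(\Omega)$ of dimension $\mathcal O_s(\tau^{-1}\log n)$.

*Step 2: A metric whose small balls have little energy.* Define

$$\Delta_B=\operatorname{diam}H(F_B),\qquad\rho_B=\max_{u\in F_B}|H'(u)|,\qquad l_B=\min\{1,\Delta_B/\rho_B\},$$

with $l_B=1$ if $\rho_B=0$. Give the edge between adjacent blocks $B,B'$ the length $l_B+l_{B'}\le2$, and measure distances in the block graph by shortest paths. Let $E^+(B)=E_H(B)$ if $\rho_B>0$, and $E^+(B)=0$ otherwise. Every block has $E^+(B)\le\tau E$, because a block with larger energy is a pivot and has $\rho_B=0$.

We claim that a ball of radius $1/4$, together with all blocks adjacent to it, has total $E^+$ at most $7\tau E$. Let $B$ be its center. If $l_B>1/4$, the ball contains only $B$, and the claim follows from the degree bound.

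Otherwise, choose $u\in F_B$ with $|H'(u)|=\rho_B>0$. Consider a path from $B$ of length at most $1/4$. The values $l_{B'}$ of its blocks sum to at most $1/4$. Let $\Delta$ be the sum of their diameters $\Delta_{B'}$. On all faces of these blocks, $H$ is within $\Delta$ of $H(u)$, so $\rho_{B'}\le\rho_B+\Delta$. Since $\Delta_{B'}=l_{B'}\rho_{B'}$ along the path,

$$\Delta\le(\rho_B+\Delta)/4,\qquad\text{and hence}\qquad\Delta<\rho_B.$$

Thus, the ball and all blocks adjacent to it lie in the range given by $u$ and $t=|H'(u)|$. This range contains no pivot, because $|H'(u)|$ is the distance of $H(u)$ from the image of $P$. It is therefore not heavy, which proves the claim.

*Step 3: A separator.* Take a shortest-path tree of the block graph, and call the distance from its root the *depth*. Let $t_0$ be a median depth of the blocks in $\Omega$, and put $L=\lceil\tau^{-1/2}\rceil$. By averaging over integer offsets, there are $t_1\in[t_0-L,t_0]$ and $t_2\in[t_0,t_0+L]$ such that the blocks with depth in $[t_1-3,t_1+5]$ or $[t_2-3,t_2+5]$ have total energy $\mathcal O(E/L)$.

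Apply the separator result of Section III with weight one on $\Omega$ and weight zero elsewhere. Let $\mathcal X$ consist of

- all blocks with depth in $[t_1,t_1+2]$ or $[t_2,t_2+2]$, and
- the blocks on the two root paths with depth in $[t_1,t_2]$.

No edge passes over either band of depths. Hence, a component of the block graph without $\mathcal X$ lies below $t_1$, lies above $t_2+2$, or avoids both root paths entirely. In each case, it contains at most $2|\Omega|/3$ blocks of $\Omega$. Let the $\Omega_k$ be the components of $\Omega\setminus\mathcal X$.

Call a block *affected* if it is within distance $1/8$ of $\mathcal X$ or is adjacent to such a block. The two path segments have length at most $2L$. They are covered by $\mathcal O(L)$ balls of radius $1/8$. Step 2 and the choice of $t_1,t_2$ now give

$$\sum_{B\text{ affected}}E^+(B)=\mathcal O(L\tau E+E/L)=\mathcal O(\sqrt\tau\,E).\tag{9}$$

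*Step 4: Cutting along the separator.* Define

$$\theta(B)=\max\{0,1-8\operatorname{dist}(B,\mathcal X)\},\qquad\theta(u)=\max_{B:\,u\in F_B}\theta(B),$$

and write

$$H=PH+(1-\theta)H'+\theta H'.$$

The middle term vanishes on $F_B$ whenever $B\in\mathcal X$ or $B\notin\Omega$. Blocks that share a face are adjacent, so the coordinates of this term belong to $\sum_k\mathcal C(\Omega_k)$. It remains to bound the energy of $\theta H'$.

This function vanishes on $F_B$ unless $B$ is affected and $\rho_B>0$. For such a block, let $B'$ maximize $\theta$ among $B$ and its neighbors. Then $B'$ is affected, and $\theta(u)\in[\theta(B),\theta(B')]$ for all $u\in F_B$. The two blocks share a face, so $\rho_B\le\Delta_B+\rho_{B'}$. It follows that

$$\operatorname{diam}(\theta H')(F_B)\le\Delta_B+8\rho_B(l_B+l_{B'})\le17\Delta_B+8\rho_{B'}l_{B'}.$$

The product $\rho_{B'}l_{B'}$ is at most $\Delta_{B'}$, and it is zero if $\rho_{B'}=0$. By (8), $E_{\theta H'}(B)=\mathcal O_s(E^+(B)+E^+(B'))$. By (9) and the degree bound, the total energy of $\theta H'$ is $\mathcal O_s(\sqrt\tau\,E)$. Choosing $\tau$ as a sufficiently small multiple of $\eta^2$, depending on $s$, completes the proof. □

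Lemma 3 requires the circulations to be known. The following theorem removes this requirement.

**Theorem 1:** In time polynomial in $n$, one can compute $t=\mathcal O_s(\log n)$ subspaces $S_1,\dots,S_t$, each $D$-hierarchical with $D=\mathcal O_s(\log^4n)$, such that every circulation $g$ satisfies

$$\frac1t\sum_{i=1}^t\operatorname{dist}(g,S_i)^2\le5\delta\|g\|^2.\tag{10}$$

*Proof:*

*Step 1: A given family of circulations.* Apply Lemma 3 to each rectangle, starting with the set $\Omega$ of all its blocks. Replace $S_0$ by its projection onto the orthogonal complement of $\sum_k\mathcal C(\Omega_k)$ in $\mathcal C(\Omega)$. This does not change the space $S_0+\sum_k\mathcal C(\Omega_k)$. Then recurse on each nonempty $\Omega_k$ with the orthogonal projections of the given circulations onto $\mathcal C(\Omega_k)$.

The recursion has $\mathcal O_s(\log n)$ levels. The subspaces produced are mutually orthogonal, and the squared approximation errors add. At every level, the total squared norm of the projected circulations is at most its initial value. Take $\eta$ to be $\delta$ divided by a bound on the number of levels. The sum $S$ of all the subspaces is then $D$-hierarchical with $D=\mathcal O_s(\log^4n)$, and

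$$\sum_i\operatorname{dist}(g^i,S)^2\le\delta\sum_i\|g^i\|^2.\tag{11}$$

*Step 2: All circulations.* All operators below act on the space of circulations, whose dimension we denote by $q$. Let $Q_i$ be the orthogonal projection onto the complement of $S_i$. Suppose that $S_1,\dots,S_i$ have been found, and put $M=Q_1+\dots+Q_i$.

A Taylor polynomial of $e^{M/2}$ of degree $\mathcal O(i+1)$ gives a symmetric operator $U$ with $\frac12e^M\preceq U^2\preceq e^M$. Apply Step 1 to the images of an orthonormal basis under $U$, and call the result $S_{i+1}$. By (11),

$$\operatorname{tr}(e^MQ_{i+1})\le2\operatorname{tr}(U^2Q_{i+1})\le2\delta\operatorname{tr}e^M.$$

Since $e^{Q_{i+1}}=I+(e-1)Q_{i+1}$, the Golden–Thompson inequality yields

$$\operatorname{tr}e^{M+Q_{i+1}}\le(1+4\delta)\operatorname{tr}e^M.$$

After $t$ rounds, the largest eigenvalue of $Q_1+\dots+Q_t$ is at most $\ln q+4\delta t$. Any $t\ge\delta^{-1}\ln q$ gives (10). □

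## VI. Approximation Scheme for Planar Targets

Let $g_j^0$ be the flow of minimum norm with $\partial g_j^0=Z-X_j$. For a hierarchical subspace with basis $(\psi_\alpha)$, we consider the admissible families

$$g_j(\mathbf a)=g_j^0+\sum_\alpha a_{\alpha,j}\psi_\alpha.$$

Each basis vector has a coefficient vector $a_\alpha\in\mathbb R^{N_p}$ with one entry per particle. We show that few such vectors have to be considered. The reason is that a constant number of gradient steps finds good coefficients, and each step needs to inspect only a few blocks per basis vector.

**Lemma 4:** For each subspace from Theorem 1, one can compute lists $\mathcal L_\alpha\subset\mathbb R^{N_p}$ with

$$\log|\mathcal L_\alpha|=\mathcal O_s\big((\log n)^{8T+5}\big)$$

in time $N_p\exp(\mathcal O_s((\log n)^{8T+5}))$. For the shift of Lemma 2 and at least one of the subspaces, some choice $a_\alpha\in\mathcal L_\alpha$ satisfies

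$$\tilde R(Y^*,\mathbf g(\mathbf a))\le M_2+\mathcal O(1).$$

*Proof:* In Steps 1–3, we abbreviate $\Phi(Y^*,\cdot)$ and $\tilde R(Y^*,\cdot)$ by $\Phi$ and $\tilde R$. These steps only establish existence.

*Step 1: Choice of the subspace.* The difference $g_j^*-g_j^0$ is the orthogonal projection of $g_j^*$ onto the circulations. Thus, $\|\mathbf g^*-\mathbf g^0\|_w=\mathcal O(s^3)$. Averaging (10) over the particles gives a subspace $S$, with orthogonal projection $\Pi$, for which the flows $\bar g_j=g_j^0+\Pi(g_j^*-g_j^0)$ satisfy

$$\|\bar{\mathbf g}-\mathbf g^*\|_w=\mathcal O(\sqrt\delta\,s^3)=\mathcal O(\lambda^{-1/2}).$$

Hence, $\tilde R(\bar{\mathbf g})\le M_2+\mathcal O(1)$.

*Step 2: Exact gradient descent.* For every particle, iterate

$$g_j^{t+1}=g_j^t-\frac1{2\lambda}\Pi\nabla\Phi(g_j^t).$$

This is gradient descent on the affine space $g_j^0+S$. By (2),

$$\tilde R(\mathbf g^T)^2\le\tilde R(\bar{\mathbf g})^2+\mathcal O(\lambda s^6/T),$$

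so $\tilde R(\mathbf g^T)\le M_2+\mathcal O(1)$. Moreover, $\tilde R(\mathbf g^t)\le\tilde R(\mathbf g^0)=\mathcal O_s(1)$ for all $t$. The corresponding families of gradients therefore have $\|\cdot\|_w$-norm $\mathcal O_s(1)$.

*Step 3: Sampled gradient descent.* The numbers $p_\alpha(B)=\|\psi_\alpha|_B\|^2$ form a probability distribution on $\Omega_\alpha$. For each iteration and each $\alpha$, draw $m$ fresh independent blocks $B_1,\dots,B_m$ from it. Use the same blocks for all particles. Starting from $\mathbf a^0=0$, set

$$a^{t+1}_{\alpha,j}=a^t_{\alpha,j}-\frac1{2\lambda m}\sum_{i=1}^m\frac{\big\langle\psi_\alpha,\nabla\phi_{B_i}(Y^*_{B_i},g_j(\mathbf a^t))\big\rangle}{p_\alpha(B_i)}.\tag{12}$$

For a fixed flow $G$, the sample mean of $\langle\psi_\alpha,G|_{B_i}\rangle/p_\alpha(B_i)$ is an unbiased estimate of $\langle\psi_\alpha,G\rangle$. By the Cauchy–Schwarz inequality, its variance is at most $\frac1m\sum_{B\in\Omega_\alpha}\|G|_B\|^2$. Summing over $\alpha$ shows that the expected squared error in $\Pi G$ is at most $D\|G\|^2/m$.

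Let $\xi_t^2=\mathrm E\|\mathbf g(\mathbf a^t)-\mathbf g^t\|_w^2$. The exact step is nonexpansive, and $\nabla\Phi$ is $2\lambda$-Lipschitz. With the gradient bound from Step 2, we obtain

$$\xi_0=0,\qquad\xi_{t+1}\le\xi_t+\sqrt{D/m}\,\big(\xi_t+\mathcal O_s(1)\big).$$

As $T$ depends only on $s$, some $m=\mathcal O_s(D)$ ensures $\xi_T\le\lambda^{-1/2}$. Hence, at least one outcome of the sampling satisfies

$$\tilde R(\mathbf g(\mathbf a^T))\le\tilde R(\mathbf g^T)+1\le M_2+\mathcal O(1).$$

*Step 4: Enumeration.* By (12), the entire vector $a_\alpha^{t+1}$ is determined by $a_\alpha^t$, by $m$ blocks and their states, and by at most $mD$ vectors $a^t_{\alpha'}$. The latter are those for which $\Omega_{\alpha'}$ contains one of the $m$ blocks.

Put $\mathcal L_\alpha^0=\{0\}$. Let $\mathcal L_\alpha^{t+1}$ contain the results of (12) for all choices of $m$ blocks with $p_\alpha(B_i)>0$, all their states, and all choices of the required vectors from the lists of iteration $t$. This construction does not use $Y^*$. By induction, $a_\alpha^t\in\mathcal L_\alpha^t$ for every outcome of the sampling.

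If $\Lambda_t$ bounds the logarithm of the number of generated entries per list, we can take

$$\Lambda_{t+1}=(1+mD)\Lambda_t+\mathcal O_s(m\log n).$$

Since $m$ and $D$ are $\mathcal O_s(\log^4n)$, we get $\Lambda_T=\mathcal O_s((\log n)^{8T+5})$. Each entry takes $N_p$ times a polynomial in $n$ operations. The lists $\mathcal L_\alpha=\mathcal L_\alpha^T$ have the required properties. □

Entries from different lists need not come from the same states or samples. Every combination gives an admissible family, so Lemma 1 applies to all of them. This leads to the main result.

**Theorem 2:** Let $d=2$ and fix $0<\varepsilon<1$. For any $n$, any $N_p$, and any weights, a deterministic algorithm finds an estimate satisfying (1) in time

$$N_p^2\,\exp\!\Big(C_\varepsilon(\log n)^{\mathcal O(\varepsilon^{-10})}\Big),$$

where $C_\varepsilon$ depends only on $\varepsilon$. A randomized version has $N_p$ in place of $N_p^2$ and succeeds with probability at least $1/2$. In particular, if an optimal labeled estimate has $M_6\le\kappa M_2$, the output satisfies $R(\hat y)\le(1+\varepsilon\kappa)R^*$.

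*Proof:* Fix a reference particle, a scale, a shift, and a subspace. We minimize $\tilde R(Y,\mathbf g(\mathbf a))^2$ exactly over all states $Y$ and all choices $a_\alpha\in\mathcal L_\alpha$.

By (6), this objective is a sum over the blocks. The term of block $B$ depends only on $Y_B$ and on the at most $D$ vectors $a_\alpha$ with $B\in\Omega_\alpha$. The distinct sets $\Omega_\alpha$ form a forest under inclusion. Traverse it from the top, and at each node enumerate the entries for the basis vectors attached to that node. Once they are fixed, the children can be optimized independently. A block's best state is found by enumeration as soon as all its coefficient vectors are fixed.

Each block is visited for at most $(\max_\alpha|\mathcal L_\alpha|)^D$ combinations. The minimization therefore takes time $N_p\exp(\mathcal O_s((\log n)^{8T+9}))$. The flows $g_j^0$ and the values of $R$ are obtained from linear systems and assignment problems, in $N_p$ times a polynomial in $n$ operations.

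Suppose that the reference is typical. Either it satisfies (1) itself, or one of the scales, shifts, and subspaces is as required by Lemma 4. In the latter case, the minimum of $\tilde R$ is at most $M_2+\mathcal O(1)$. Lemma 1 and $M_2=\mathcal O(s)$ then give (3), and hence (1).

The algorithm returns the best candidate, evaluated on the original instance. The deterministic version tries all $N_p$ references. The randomized version draws one according to the weights, and it is typical with probability at least $1/2$. □

**Algorithm 1: Approximate MMOSPA estimate for planar targets**

```
1: for each reference z (or one drawn with probabilities w_j) do
2:     Record z as a candidate. If R(z) = 0, return z.
3:     for each scale and each shift do
4:         Normalize the particles and build the grid (Section IV).
5:         Compute the flows g_j^0. If one does not exist, skip this trial.
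6:         for each subspace from Theorem 1 do
7:             Build the coefficient lists (Lemma 4).
8:             Minimize (6) over states and list entries.
9:             Undo the scaling and record the estimate as a candidate.
10: return the candidate with the smallest R on the original particles
```

## VII. Three-Dimensional States

In three dimensions, chains of targets can pass each other without meeting. This is enough to make the guarantee (1) intractable.

We use the gap version of three-dimensional matching [21]. An instance consists of disjoint sets $U_1,U_2,U_3$ of size $k$ and a set of triples in $U_1\times U_2\times U_3$, where each element occurs in at most $\Delta$ triples. For some constants $\Delta$ and $\gamma\in(0,1)$, it is NP-hard to distinguish instances with $k$ disjoint triples from instances with at most $(1-\gamma)k$ disjoint triples. We may assume that every element occurs and that $k$ is large.

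**Theorem 3:** There is a constant $\varepsilon_0>0$ such that finding an estimate that satisfies (1) with $\varepsilon=\varepsilon_0$ is NP-hard for $d=3$, even for three equally weighted particles with rational coordinates.

*Proof:*

*Step 1: Construction.* Let $K$ be the larger of $3k$ and the number of triples. Number the triples, and separately the elements, by integers in $\{1,\dots,K\}$. Put $C=17K^5$ and $L=K^2C$. For each incidence $e=(\tau,u)$ of a triple $\tau$ and an element $u$, define a *chain*

$$p_e(i)=\big(\tau C(1-i/L),\ uCi/L,\ i\big),\qquad0\le i\le L.$$

We call $i$ the *height*. The point $p_e(0)$ depends only on $\tau$, and $p_e(L)$ depends only on $u$. The squared step length is at most $1+2/K^2$.

Particle $j$ contains the points of heights $1,\dots,L-1$ on all chains, and one copy of the end point of each element of $U_j$. Thus, $n\le4\Delta kL$. A labeled estimate groups the points into *clusters*, each with one point from every particle.

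*Step 2: Instances with a perfect matching.* On the chain from a chosen triple to its element in $U_j$, group the point of particle $j$ at height $i+1$ with the points of the other particles at height $i$, for $1\le i<L$. Place the estimate at their mean. Each such cluster contributes $2/9$ of a squared step to $nM_2^2$.

The three remaining points next to a chosen triple form one cluster, whose estimate we place at $p_e(0)$. All other chains contribute zero. As $K\to\infty$, this gives

$$nM_2^2\le(1+o(1))\frac{2kL}{3},\qquad M_6\le2.\tag{13}$$

*Step 3: From clusters to flows.* Consider any labeled estimate with $nM_2^2\le kL$. Every cluster has diameter at most $2\sqrt{3kL}<C/(2K)$.

Let two points have heights $i,i'$ and lie on chains with different triples, where $i\le L-L/K$. Their first coordinates differ by at least $C/K-|i-i'|$. Their distance is therefore at least $C/(2K)$. The same holds for different elements if $i\ge L/K$.

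Call a point *central* if its height lies in $[L/K,L-L/K]$. A cluster that contains a central point of $e$ consists of inner points of $e$, and we call it an *$e$-cluster*. There are at most $L$ such clusters. Every other cluster lies either below height $L/K$ on the chains of one triple, or above height $L-L/K$ on the chains of one element.

Let $f_j(e)$ be the number of $e$-clusters whose point from particle $j$ lies above height $L/K$. Raising this threshold past one central point reduces the count by one for every particle. Thus, $f_j(e)-f_{j'}(e)$ is the same at each of the $(1-2/K)L$ gaps between central points. Summing over the gaps and applying the Cauchy–Schwarz inequality shows that, over all $e$-clusters, the squared distances between the points of particles $j$ and $j'$ sum to at least

$$(1-2/K)^2L\,(f_j(e)-f_{j'}(e))^2.$$

A cluster contributes at least $1/9$ of the sum of its three squared pairwise distances to $nM_2^2$. Put $\rho(e)=\max_jf_j(e)-\min_jf_j(e)$. Integrality gives $\sum_{j<j'}(f_j(e)-f_{j'}(e))^2\ge2\rho(e)$, so

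$$nM_2^2\ge(1-2/K)^2\,\frac{2L}{9}\sum_e\rho(e).\tag{14}$$

Counting the points on either side of height $L/K$ gives two conservation laws. For each triple $\tau$ and each element $u$, the quantities

$$\sum_{e\ni\tau}f_j(e)\qquad\text{and}\qquad\sum_{e\ni u}f_j(e)-\mathbf 1[u\in U_j]$$

do not depend on $j$.

*Step 4: From flows to a matching.* The second law implies $\sum_{e\ni u}\rho(e)\ge1$ for every element. Write $\sum_e\rho(e)=3k+x$. Call a chain *active* if $\rho(e)>0$, and call an element *clean* if its sum equals one. At most $x$ elements are not clean, and they have at most $2x$ active chains in total.

A clean element of $U_j$ has exactly one active chain. On this chain, $(f_1,f_2,f_3)$ is a constant vector plus the $j$-th unit vector. Consider a triple that has an active chain, and whose active chains all lead to clean elements. By the first law, all three of its chains are active. Such triples are pairwise disjoint.

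They cover all elements except those that are not clean and at most $4x$ clean ones. Hence, they cover at least $3k-5x$ elements. If there are at most $(1-\gamma)k$ disjoint triples, then $x\ge3\gamma k/5$, and (14) gives

$$n(R^*)^2\ge(1-o(1))\Big(1+\frac\gamma5\Big)\frac{2kL}{3}.\tag{15}$$

This bound also holds if no labeled estimate has $nM_2^2\le kL$.

Since $2kL/(3n)\ge1/(6\Delta)$, the bounds on $M_2$ in (13) and on $R^*$ in (15) differ by a positive constant. As $M_6\le2$ in (13), an estimate that satisfies (1) for a sufficiently small fixed $\varepsilon_0$ distinguishes the two cases. Its value $R(\hat y)^2$ can be computed by solving three assignment problems. □

Consequently, Theorem 2 has no analogue for $d=3$ in the Turing model unless all problems in NP can be solved in quasi-polynomial time.

## VIII. Conclusion

For planar targets whose optimal errors have a bounded normalized sixth moment, the MMOSPA objective can be approximated to any fixed accuracy in time quasi-polynomial in the number of targets. The number of particles enters only linearly, or quadratically without randomization. The underlying additive guarantee holds for every planar instance. For a small fixed accuracy, it is NP-hard in three dimensions.

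The exponents are far too large for use in a tracker, so the result concerns complexity and not real-time operation. We have not shown that the moment condition can be dropped from the multiplicative guarantee, or that the runtime can be made polynomial in the number of targets. Both questions remain open.

## References

[1] M. Guerriero, L. Svensson, D. Svensson, and P. Willett, "Shooting two birds with two bullets: How to find minimum mean OSPA estimates," in *Proc. 13th Int. Conf. Inf. Fusion*, 2010.

[2] D. Schuhmacher, B.-T. Vo, and B.-N. Vo, "A consistent metric for performance evaluation of multi-object filters," *IEEE Trans. Signal Process.*, vol. 56, no. 8, pp. 3447–3457, 2008.

[3] M. Baum, P. Willett, and U. D. Hanebeck, "Polynomial-time algorithms for the exact MMOSPA estimate of a multi-object probability density represented by particles," *IEEE Trans. Signal Process.*, vol. 63, 2015.

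[4] S. Borgwardt and S. Patterson, "On the computational complexity of finding a sparse Wasserstein barycenter," *J. Comb. Optim.*, vol. 41, 2021.

[5] H.-J. Bandelt, Y. Crama, and F. C. R. Spieksma, "Approximation algorithms for multi-dimensional assignment problems with decomposable costs," *Discrete Appl. Math.*, vol. 49, pp. 25–50, 1994.

[6] D. Degras, "Scalable feature matching across large data collections," arXiv:2101.02035, 2021.

[7] Y. Kuroki and T. Matsui, "An approximation algorithm for multidimensional assignment problems minimizing the sum of squared errors," *Discrete Appl. Math.*, vol. 157, pp. 2124–2135, 2009.

[8] H. Ding and J. Xu, "A unified framework for clustering constrained data without locality property," *Algorithmica*, vol. 82, 2020.

[9] J. M. Altschuler and E. Boix-Adserà, "Wasserstein barycenters can be computed in polynomial time in fixed dimension," *J. Mach. Learn. Res.*, vol. 22, 2021.

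[10] K. Cheng, G. Mo, S. Song, and H. Ding, "A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound," arXiv:2609.07974, 2026.

[11] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, pp. 130–136, 1985.

[12] R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance," *ESAIM Control Optim. Calc. Var.*, vol. 24, no. 4, 2018.

[13] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, vol. 36, no. 2, pp. 177–189, 1979.

[14] S. Arora and S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," *J. ACM*, vol. 63, no. 2, 2016.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[16] M. Bebendorf and W. Hackbusch, "Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients," *Numer. Math.*, vol. 95, pp. 1–28, 2003.

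[17] V. Cohen-Addad, H. Le, M. Pilipczuk, and M. Pilipczuk, "Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1," in *Proc. 64th IEEE Symp. Found. Comput. Sci.*, 2023.

[18] A. Andoni, A. Naor, and O. Neiman, "Snowflake universality of Wasserstein spaces," *Ann. Sci. Éc. Norm. Supér.*, vol. 51, no. 3, 2018.

[19] A. Beck, *First-Order Methods in Optimization*. Philadelphia, PA, USA: SIAM, 2017.

[20] R. Bhatia, *Matrix Analysis*. New York, NY, USA: Springer, 1997.

[21] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, vol. 4, pp. 133–157, 1994.
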